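\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x^{\rm in}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf An Error Compensated Barrier Method for Distributed Optimization:\\ Nonsmooth Regularizers at Nuclear-Norm Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error compensated methods for composite problems send shorter messages, but their guarantees need proportionally more iterations. The total stays at $d\sqrt{L_f/\mu}$ numbers per node, as without compression. We propose an error compensated barrier method (EC-Barrier) that needs only $\tilde O(d+\tr M^{1/2}/\sqrt\mu)$ numbers per node, sent and received, where $M$ is a smoothness matrix of the loss. This holds for all smooth convex losses, every partition of the data, and every separable strongly convex regularizer, including the elastic net with or without box constraints. Of $M$, the method needs to know only the largest eigenvalue. Up to logarithms, it also keeps the round complexity and the stochastic gradient complexity of the best uncompressed methods. For linear models, the nuclear norm of the data matrix thus replaces $d$ times its operator norm. Regularizers with blocks of size $r$ cost an additive $\tilde O(rd)$. The key fact is that a suitably damped accelerated method has bounded quadratic variation, at every time scale, in the geometry of a self-concordant smoothing of the regularizer. A compressor combining greedy selection with an unbiased sketch pays only for this variation.
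\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the communication needed to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^d}P(x):=f(x)+\psi(x),\qquad f:=\frac1n\sum_{\tau=1}^nf^{(\tau)},\qquad f^{(\tau)}:=\frac1m\sum_{i=1}^mf_i^{(\tau)}.
\end{equation}
Node $\tau$ holds the convex $L$-smooth losses $f^{(\tau)}_1,\dots,f^{(\tau)}_m$, and $N:=mn$. The regularizer $\psi$ is known to every node. It is $\mu$-strongly convex, and may be nonsmooth or take the value $+\infty$. Write $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and $\|h\|_M^2:=h^\top Mh$. A matrix $M\succeq0$ is a \emph{smoothness matrix} of $f$ if
\begin{equation}\label{eq:M}
D_f(x,y)\le\tfrac12\|x-y\|_M^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
We put $L_f:=\|M\|$ and denote the solution of \eqref{eq:P} by $x^*$.

In one round of communication, each node sends a list of real numbers and receives their averages over the nodes. The nodes share a random seed. Each number sent by our method is a linear functional, with publicly known coefficients, of local stochastic gradients.

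Error compensation \cite{Seide,Stich} lets such methods use aggressive compressors such as TopK. Qian, Dong, Richt\'arik and Zhang \cite{source} proved linear rates for \eqref{eq:P} with any contraction compressor of parameter $\delta$. They found that the regularizer matters. Their bound for EC-LSVRG worsens from $1/\delta$ to $1/\delta^2$ when $\psi\ne0$, while the dual methods EC-Quartz and EC-SDCA keep $1/\delta$. Accelerated versions followed \cite{ECLK,Catalyst}, and Gao et al.\ \cite{Gao} treated composite stochastic problems by dual averaging.

For TopK and RandK, however, $\delta=K/d$. The totals guaranteed by these results are therefore at least $d\sqrt{L_f/\mu}$ numbers per node, which uncompressed accelerated gradient descent already achieves. He, Huang and Yuan \cite{He} show that a variance bound on the compressor cannot by itself give a saving. The same total appears in recent work on bidirectional compression \cite{BiCoLoR}.

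Savings become possible when the curvature is uneven. For separable $\psi$, accelerated coordinate descent \cite{APCG,APPROX} can be run with one number per iteration. Even with importance sampling \cite{NUACDM}, its bounds are at least $\sum_i\sqrt{M_{ii}/\mu}$, and every iteration uses all the data. Safaryan, Hanzely and Richt\'arik \cite{Safaryan} build compressors from the local smoothness matrices, which the server must know.

Without a regularizer, random sketches adapt to an unknown $M$ \cite{CORE,Omiya}. Yue et al.\ give the bound $\tr M/\mu$ for strongly convex functions and state the bound $\tr M^{1/2}/\sqrt\mu$ for quadratics \cite{CORE,YueZO}. Chains of sketches give related spectral running times for linear systems \cite{DS}. These arguments use a fixed linear geometry. With an $\ell_1$ penalty or a constraint, the geometry changes whenever a coordinate reaches a kink, and no single node can tell when that happens.

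This brings back the question behind \cite{source}, now for total communication: can the composite case be as cheap as the smooth one, or even as cheap as a quadratic? For separable regularizers we attain the bound stated for quadratics, up to logarithms.

\subsection{Contributions}

Suppose that $\psi$ is a sum of functions of disjoint blocks of at most $r$ coordinates. The notation $\tilde O$ hides powers of the logarithms of $d$, of the condition number, of the inverse failure probability, and of $\ln\frac1\epsilon$.

\subsubsection{Strongly convex and composite case}
EC-Barrier finds an $\epsilon$-solution with high probability. Each node uses
\begin{align}
&\tilde O\Big(\Big(rd+\frac{\tr M^{1/2}}{\sqrt\mu}\Big)\ln\frac1\epsilon\Big)&&\text{communicated numbers, in expectation,}\label{eq:numbers}\\
&\tilde O\Big(\Big(1+\sqrt{\frac{L_f}{\mu}}\Big)\ln\frac1\epsilon\Big)&&\text{rounds, and}\label{eq:rounds}\\
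&\tilde O\Big(\Big(m+\sqrt{\frac{L_f}{\mu}}+\sqrt{\frac{mL}{n\mu}}\Big)\ln\frac1\epsilon\Big)&&\text{component gradients.}\label{eq:grads}
\end{align}
Bounds \eqref{eq:rounds} and \eqref{eq:grads} are those of uncompressed minibatch Katyusha \cite{Katyusha}. Message lengths adapt during the run, so $\tr M^{1/2}$ is not an input.

Table~\ref{tab} compares \eqref{eq:numbers} with earlier bounds. One always has
\[
\tr M^{1/2}\le\sum_i\sqrt{M_{ii}}\le\sqrt{d\tr M}\le d\sqrt{L_f}.
\]
The gain reaches a factor $\sqrt d$ over coordinate descent and a factor $d$ over accelerated error compensation, up to logarithms.

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Method & Nonsmooth regularizer & Numbers per node\\\midrule
EC-Quartz, EC-SDCA \cite{source} & any & $dL_f/\mu$\\
EC-SDCA with Catalyst \cite{Catalyst} & any & $d\sqrt{L_f/\mu}$\\
Accelerated coordinate descent \cite{APCG,APPROX,NUACDM} & separable & $d+\sum_i\sqrt{M_{ii}/\mu}$\\
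CORE-GD \cite{CORE} & none & $\tr M/\mu$\\
CORE-AGD \cite{CORE} & none, and $f$ quadratic & $\tr M^{1/2}/\sqrt\mu$\\
EC-Barrier & separable & $d+\tr M^{1/2}/\sqrt\mu$\\\bottomrule
\end{tabular}
\caption{Communication bounds in their most favourable form, without logarithms.}\label{tab}
\end{table}

\subsubsection{Non-strongly convex case}
Suppose that $\mu=0$ and a solution lies within distance $R_0$ of the initial point. Then $\tilde O(rd+R_0\tr M^{1/2}/\sqrt\epsilon)$ numbers per node suffice. This covers the Lasso, the group Lasso with small groups, and $\ell_1$-regularized logistic regression.

\subsubsection{Techniques and limitations}
We smooth $\psi$ into a self-concordant function, so that approaching a kink costs Bregman divergence. We then construct two things:
\begin{itemize}
\item a compressor whose message length is proportional to the Bregman divergence travelled;
\item an accelerated method for which these divergences, summed over \emph{all dyadic time intervals}, are bounded by the initial error plus a noise floor, times a logarithm.
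\end{itemize}
Errors on short intervals are cancelled by later messages about longer intervals. An error that lasts $2^j$ iterations is harmful only in directions of large enough curvature. Counting those directions gives $\tr M^{1/2}$.

Several ingredients come from earlier work. The smoothing is the log-Laplace transform behind the entropic barrier \cite{BE}. Tracking an iterate coarsely in local norms, with heavy hitters, comes from robust interior point methods \cite{CLS,LSZ,BLSS}; interior point methods are used for communication bounds in \cite{Ghadiri}. The dyadic sums are those of the binary tree mechanism \cite{Dwork}. The momentum is a multiscale form of Katyusha's \cite{Katyusha}. CountSketch was used for distributed TopK in \cite{Ivkin}. Greedy and unbiased compressors were combined in \cite{HR} and, differently, in \cite{source}.

We prove no lower bound. For a fully nonseparable regularizer, $r=d$ and the additive term is $d^2$. Whether $\tilde O(d)$ suffices there is left open. We count real numbers and do not analyze rounding. Constants and logarithms are not optimized, and we report no experiments.

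\subsection{Compression methods}

We use two linear sketches of a vector $v\in\R^d$. Fix $\Lambda\ge1$.

\medskip\noindent{\bf CountSketch} \cite{CCF}. Let $v_{-K}$ be $v$ with its $K$ entries of largest magnitude set to zero. From $O(K\Lambda)$ random linear measurements, one computes $\hat v$ such that $\|\hat v-v\|_\infty\le\|v_{-K}\|/\sqrt K$, except with probability $de^{-\Lambda}$.

\medskip\noindent{\bf Gaussian sketch.} Let $G\in\R^{d\times K}$ have independent $\mathcal N(0,1/K)$ entries, and let $\theta\in(0,1)$. By the chi-square tail bound, $\big|\|G^\top v\|^2-\|v\|^2\big|\le\theta\|v\|^2$, except with probability $2e^{-K\theta^2/8}$.

\medskip\noindent{\bf Local geometry.} Blocks are indexed by $c$. We call $\varphi(x)=\sum_c\varphi_c(x_c)$ a \emph{block barrier} if each $\varphi_c$ is closed and $1$-strongly convex with open domain, and both $\varphi_c$ and its conjugate $\varphi_c^*$ are self-concordant. A $C^3$ function $\phi$ is self-concordant if $|\nabla^3\phi[h,h,h]|\le2(\nabla^2\phi[h,h])^{3/2}$. We write
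\[
D:=D_\varphi,\quad W_x:=\nabla^2\varphi(x)^{-1/2},\quad\|h\|_x:=\|W_x^{-1}h\|,\quad v(x,y):=W_x(\nabla\varphi(y)-\nabla\varphi(x)).
\]
The matrix $W_x$ is block diagonal and $\|W_x\|\le1$. The following standard estimates are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lm:sc}
Restrict all vectors and functions to one block, and let $v=v(x,y)$.
\begin{enumerate}
\item[(a)] $D(y,x)\ge\frac16\min\{\|v\|^2,1\}$ and $\|y-x\|_x\le2D(y,x)+1$.
\item[(b)] If $t=\|v\|<1$, then $\|W_x^{-1}(y-x)-v\|\le\frac{t^2}{1-t}$. Also $\|W_y^{-1}W_x\|$ and $\|W_yW_x^{-1}\|$ are at most $\frac1{1-t}$.
\item[(c)] If $t=\|e\|_x<1$, then $x+e\in\dom\varphi$ and $\nabla^2\varphi(x+e)\preceq(1-t)^{-2}\nabla^2\varphi(x)$. If $t\le\frac14$, then also $D(x+e,x)\le t^2$, $D(x,x+e)\le t^2$ and $\|v(x,x+e)\|\le2t$.
\end{enumerate}
\end{lemma}

\noindent{\bf Greedy and unbiased compression in the local geometry.} Suppose that all nodes know $x\in\dom\varphi$, and that $q$ is the average of vectors held by the nodes. They want to approximate the \emph{target} $y=\nabla\varphi^*(q)$. Each linear measurement of $v(x,y)=W_x(q-\nabla\varphi(x))$ costs one number. Algorithm~\ref{alg:Q} sends the blocks that moved far exactly. On the other blocks it linearizes $\nabla\varphi^*$ and sketches.

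\begin{algorithm}[h]
\caption{The compressor $Q(x,q)$}\label{alg:Q}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} $\theta\le\frac1{10}$; $\Lambda\ge1$; $\sigma^2=\theta^2/(24r\Lambda)$; $K_0=\lceil8\Lambda/\theta^2\rceil$. Denote $v=W_x(q-\nabla\varphi(x))$
\FOR{$K=K_0,2K_0,4K_0,\dots$ with $K<d$}
\STATE Get $\hat v$ from a fresh CountSketch with parameter $K$, and set $\cB=\{c:\|\hat v_c\|>\theta/2\}$
\STATE Let $\bar v$ be $v$ with the blocks in $\cB$ set to zero
\STATE Communicate $G^\top\bar v$ for a fresh Gaussian sketch $G\in\R^{d\times K}$
\IF{$\cB$ covers at most $K$ coordinates and $\|G^\top\bar v\|^2\le\sigma^2K/2$}
\STATE For $c\in\cB$, communicate $q_c$ and set $\tilde y_c=\nabla\varphi_c^*(q_c)$
\STATE For $c\notin\cB$, set $\tilde y_c=(x+W_xGG^\top\bar v)_c$
\STATE Return $\tilde y$ if $\tilde y\in\dom\varphi$; otherwise leave the loop
\ENDIF
\ENDFOR
\STATE Communicate $q$ and return $\nabla\varphi^*(q)$
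\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:adm}
Let $v=v(x,y)$. A random point $\tilde y$ is \emph{admissible} for $(x,y)$ if $\tilde y=y+W_y(\eta+\zeta)$, where:
\begin{enumerate}
\item[(i)] For every block, $\|\eta_c\|\le3\theta\|v_c\|$ and $\|\zeta_c\|\le\theta/2$. If $\|v_c\|>\theta$, then $\eta_c=\zeta_c=0$.
\item[(ii)] Conditionally on everything before the call, $\E\zeta=0$, $\E\zeta\zeta^\top\preceq\sigma^2I$, and
\begin{equation}\label{eq:mgf}
\E\exp\big(\zeta^\top\Gamma\zeta/(4\sigma^2)\big)\le\exp(\tr\Gamma/2)\qquad\text{whenever }0\preceq\Gamma\preceq I.
\end{equation}
\end{enumerate}
\end{definition}
By (i) and Lemma~\ref{lm:sc}(a), an admissible point satisfies
\begin{equation}\label{eq:eta}
\|\eta_c+\zeta_c\|\le\theta\quad\text{for all }c,\qquad\qquad\|\eta\|^2\le54\theta^2D(y,x).
\end{equation}

\begin{theorem}\label{th:Q}
Algorithm~\ref{alg:Q} always uses $O(\ln(2d))$ rounds and $O(\Lambda d)$ numbers. There is a \emph{success} event of probability at least $1-4d^2e^{-\Lambda}$ with two properties.
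\begin{enumerate}
\item[(i)] On success, the call uses $O\big(\Lambda^2\theta^{-2}(1+rD(y,x))\big)$ numbers.
\item[(ii)] The \emph{ideal output}, defined as the actual output on success and as $y$ otherwise, is admissible for $(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from the doubling of $K$. There are at most $d$ trials. So all sketches meet their guarantees, except with probability $3d^2e^{-\Lambda}$. Assume that they do. In any trial with $\|v_{-K}\|^2\le\sigma^2K$ we have $\|\hat v_c-v_c\|\le\sqrt r\sigma\le\theta/4$, and hence
\begin{equation}\label{eq:B}
\|v_c\|\ge\theta/4\quad\text{for }c\in\cB,\qquad\qquad\|v_c\|\le\theta\quad\text{for }c\notin\cB.
\end{equation}

\emph{Cost.} Let $\omega=\sum_c\min\{\|v_c\|^2,1\}\le6D(y,x)$, and suppose $K\ge4\omega/\sigma^2$. The blocks with $\|v_c\|>1$ cover at most $r\omega\le K$ coordinates. So $\|v_{-K}\|^2\le\omega$ and \eqref{eq:B} holds. Then $\cB$ covers at most $16r\omega/\theta^2\le K$ coordinates, and $\|G^\top\bar v\|^2\le2\omega\le\sigma^2K/2$. The test passes. The cost is therefore $O(\Lambda(K_0+\omega/\sigma^2))$, provided $\tilde y\in\dom\varphi$.

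\emph{Error.} If no test passes, the output is $y$. Otherwise consider the trial that passes. In it $\|v_{-K}\|^2\le\|\bar v\|^2\le\sigma^2K$, so \eqref{eq:B} holds. We may assume $\bar v\ne0$. With $\Pi$ the projector onto $\bar v^\perp$,
\[
GG^\top\bar v=\chi\bar v+\zeta',\qquad\chi=\|G^\top\bar v\|^2/\|\bar v\|^2,\qquad\zeta'=(\Pi G)(G^\top\bar v).
\]
The matrix $\Pi G$ is independent of $G^\top\bar v$. Condition on the earlier trials, this trial's CountSketch, and $G^\top\bar v$. Then $\zeta'$ is centered Gaussian with covariance at most $\frac{\sigma^2}2I$.

The error vanishes on $\cB$. On the other blocks, $\tilde y=y+W_y(\eta+\zeta)$ with
\[
\eta=W_y^{-1}W_x\big(\chi v-W_x^{-1}(y-x)\big),\qquad\zeta=W_y^{-1}W_x\zeta'.
\]
Lemma~\ref{lm:sc}(b) and $|\chi-1|\le\theta$ give $\|\eta_c\|\le\frac1{1-\theta}(\theta+\frac\theta{1-\theta})\|v_c\|\le3\theta\|v_c\|$. The same lemma shows that $\zeta$ has conditional covariance at most $\sigma^2I$.

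A centered Gaussian with such a covariance satisfies \eqref{eq:mgf}, since $(1-a/2)^{-1/2}\le e^{a/2}$ for $a\in[0,1]$. Take $\Gamma$ to be the projector onto a block and apply Markov's inequality. This gives $\|\zeta_c\|^2\le\sigma^2(2r+4\Lambda)\le\theta^2/4$ for all $c$, except with probability $de^{-\Lambda}$.

Success means that this event occurs and all sketches meet their guarantees. Then $\tilde y\in\dom\varphi$ by Lemma~\ref{lm:sc}(c). In the ideal output, $\zeta$ is conditionally either zero or the Gaussian above times the indicator of a symmetric set. This gives part (ii) of Definition~\ref{def:adm}.
\end{proof}

\section{Error Compensated Barrier Method}

Dividing $P$ by $\mu$, we take $\mu=1$ in the description of the method, in Theorem~\ref{th:stage}, and in the appendix.

\paragraph{Smoothing.} For a temperature $T>0$, define $\psi_T$ through its conjugate:
\begin{equation}\label{eq:smooth}
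\psi_T^*(p):=T\ln\int\exp\big((\ip py-\psi(y))/T\big)\,dy.
\end{equation}
The integral factors over blocks and involves no data. For the elastic net it is expressed by the error function. By Lemma~\ref{lm:barrier}, $\varphi(x):=\psi_T(\sqrt Tx)/T$ is a block barrier. The substitution $f\leftarrow f(\sqrt T\,\cdot)/T$ changes neither $M$ nor $L$.

The state of the method is a pair $(x,p)$ known to all nodes. A \emph{stage at temperature $T$} runs Algorithm~\ref{alg:stage} on these rescaled functions from $(x,p)/\sqrt T$, and multiplies the output by $\sqrt T$.

\paragraph{Parameters.} Let $\kappa=\max\{1,L_f\}$, and let $J$ be the least positive integer with $4^J\ge112J\kappa$. Set
\[
H=2^J,\qquad\beta=\frac HJ,\qquad\theta=\frac1{2000J},\qquad w_j=\frac{H+j\beta}2\quad(0\le j\le J).
\]
Then $J=O(\ln(2\kappa))$ and $H=O(\sqrt{J\kappa})$. Let $\pi_j(k)$ be the largest multiple of $2^j$ that is smaller than $k$. The momentum weights are
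\[
\alpha_k=k-1+\beta\sum_{j=1}^J2^{-j}\big(k-1-\pi_j(k)\big),\qquad\bar\alpha_k=1+\alpha_k+\beta\sum_{j=1}^J2^{-j}.
\]
The components are convex, so we may assume $L\le NL_f$. Let $l$ be the largest element of $\{1,\dots,J\}$ with $2^l\le H\sqrt{N/L}$. The batch size is $b=\lceil68JL2^l/(nH^2)\rceil$.

\begin{algorithm}[h]
\caption{One stage of EC-Barrier}\label{alg:stage}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0\in\dom\varphi$ and $p\in\R^d$. Set $s^0=\nabla\varphi^*(p)$
\FOR{$k=1,\dots,H$}
\STATE $\hat x^k=\bar\alpha_k^{-1}\big(s^{k-1}+\alpha_kx^{k-1}+\beta\sum_{j=1}^J2^{-j}x^{\pi_j(k)}\big)$
\STATE Each node $\tau$ draws its own $b$ independent uniform indices $i$ and stores
\[u_\tau^k=-\tfrac1b\textstyle\sum_i\big(\nabla f_i^{(\tau)}(\hat x^k)-\nabla f_i^{(\tau)}(x^{\pi_l(k)})\big)-\nabla f^{(\tau)}(x^{\pi_l(k)})\]
\STATE Denote $u^k=\frac1n\sum_\tau u_\tau^k$ (this vector is not communicated)
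\STATE $z^k=Q\big(s^{k-1},\ (w_0\nabla\varphi(s^{k-1})+u^k)/(w_0+1)\big)$
\STATE $x^k=\hat x^k+(z^k-s^{k-1})/\bar\alpha_k$
\IF{$k<H$}
\STATE Let $2^j$ be the largest power of two dividing $k$, and let $a=k-2^j$
\STATE $s^k=Q\big(s^a,\ (w_{j+1}\nabla\varphi(s^a)+u^{a+1}+\dots+u^k)/(w_{j+1}+2^j)\big)$
\ENDIF
\ENDFOR
\STATE Communicate $p^+=\frac12\big(p+\frac1H\sum_ku^k\big)$ exactly, and return $(x^H,p^+)$
\end{algorithmic}
\end{algorithm}

All nodes hold the same $\hat x^k,z^k,x^k$ and $s^k$. Error compensation takes place in the update of $s^k$. It goes back to $s^a$ and uses the exact gradient sum since time $a$, so it discards all compression errors made in $s^{a+1},\dots,s^{k-1}$. Shorter intervals use slightly larger stepsizes $1/w_j$. This difference creates the damping that pays for the messages.

\paragraph{The whole method.} Take $\xin\in\dom\psi$, and set
\[
p=-\nabla f(\xin),\qquad\Delta_0=\psi(\xin)+\psi^*(p)-\ip p{\xin}.
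\]
The number $\Delta_0$ is the initial duality gap. Given an accuracy $0<\epsilon\le\Delta_0/2$ and a failure probability $\rho\in(0,1)$, let
\[
N_0=1+\Big\lceil\log_2\frac{108JdH\Delta_0}{\rho\epsilon}\Big\rceil,\qquad\Lambda=\ln\frac{48d^2H^2N_0}\rho.
\]
Start from $p$ and $x=(1-H^{-2})\xin+H^{-2}\nabla\psi^*_{H^2\Delta_0}(p)$. Run three stages at each of the temperatures $\Delta_0,\Delta_0/2,\dots,\Delta_0/2^{N_0-1}$, and output the last $x$.

\subsection{Strongly convex case of EC-Barrier}

\begin{assumption}\label{as:f}
Each $f_i^{(\tau)}$ is convex and $L$-smooth on $\R^d$, and $f$ satisfies \eqref{eq:M} with $M\neq0$.
\end{assumption}

\begin{assumption}\label{as:psi}
$\psi(x)=\sum_c\psi_c(x_c)$, where each block has at most $r$ coordinates. Each $\psi_c$ is proper, closed and $\mu$-strongly convex with $\mu>0$, and its domain has nonempty interior.
\end{assumption}

The Lyapunov function is a relaxed duality gap of the smoothed problem:
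\[
\Phi_T(x,p):=f(x)+\psi_T(x)+\psi_T^*(p)+\max_y\big\{-\ip py-f(y)-\tfrac12\|y-x^*\|^2\big\}.
\]
The first theorem bounds the error and the distance travelled in a single inequality.

\begin{theorem}\label{th:stage}
Let Assumptions~\ref{as:f} and~\ref{as:psi} hold with $\mu=1$. Define
\[
\cS:=\tr M^{1/2},\qquad\Theta:=d+(H+\cS)/r.
\]
Suppose that a stage at temperature $T$ maps $(x,p)$ to $(x^+,p^+)$, and that every call of $Q$ returns an admissible point. Let $\mathcal V$ be the sum of $D(\nabla\varphi^*(q),s)$ over all calls $Q(s,q)$ of the stage. Then
\[
\E\Phi_T(x^+,p^+)+\frac T{8J}\,\E\mathcal V\le\frac12\Phi_T(x,p)+\frac12\Theta T.
\]
\end{theorem}

Together with Theorem~\ref{th:Q}, this gives the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:psi} hold. With probability at least $1-\rho$, the output of EC-Barrier satisfies $P(x)-P(x^*)\le\epsilon$. Each node uses
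\begin{enumerate}
\item[(i)] $O\big(N_0J^4\Lambda^2\,(rd+H+\tr M^{1/2}/\sqrt\mu)\big)$ communicated numbers in expectation;
\item[(ii)] $O(N_0H\ln(2d))$ rounds;
\item[(iii)] $O\big(N_0\,(m+H+J\sqrt{mL/(n\mu)})\big)$ component gradients.
\end{enumerate}
Here $H=\tilde O(1+\sqrt{L_f/\mu})$ and $N_0=\tilde O(\ln(\Delta_0/\epsilon))$. Since $\sqrt{L_f}\le\tr M^{1/2}$, these are the bounds \eqref{eq:numbers}--\eqref{eq:grads}.
\end{theorem}

\noindent{\bf Remark.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$. Then $\tr M^{1/2}\le(1+\ln d)\max_kk\sqrt{\lambda_k}$. The class in Theorem~\ref{th:main} contains every $\lambda_k$-smooth convex loss on the top $k$-dimensional eigenspace, with a ridge penalty. For that subclass the standard bound is $k\sqrt{\lambda_k/\mu}$ numbers, obtained by accelerated gradient descent when the eigenspace is known. Up to logarithms and the additive $rd$, EC-Barrier matches the largest of these bounds over $k$.

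\subsection{Non-strongly convex case of EC-Barrier}

\begin{corollary}
Let Assumptions~\ref{as:f} and~\ref{as:psi} hold, except that $\psi$ is only convex. Suppose that a minimizer lies within distance $R_0$ of $\xin$. Then an $\epsilon$-solution is found with probability at least $1-\rho$ using, per node,
\[
\tilde O\Big(rd+\frac{R_0\tr M^{1/2}}{\sqrt\epsilon}\Big),\qquad\tilde O\Big(1+R_0\sqrt{\frac{L_f}\epsilon}\Big),\qquad\tilde O\Big(m+R_0\sqrt{\frac{L_f}\epsilon}+R_0\sqrt{\frac{mL}{n\epsilon}}\Big)
\]
expected numbers, rounds and gradients, respectively. Here $\tilde O$ also hides $\ln(\Delta_0/\epsilon)$, where $\Delta_0$ is the initial gap of the regularized problem below.
\end{corollary}

\begin{proof}
Add $\frac\epsilon{2R_0^2}\|x-\xin\|^2$ to $\psi$. This keeps the block structure and raises the optimal value by at most $\epsilon/2$. Apply Theorem~\ref{th:main} with $\mu=\epsilon/R_0^2$ and accuracy $\epsilon/2$.
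\end{proof}

\section{EC-Barrier for Linear Models}

The problem solved by EC-Quartz and EC-SDCA in \cite{source} is
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}\ \frac1N\sum_{\tau=1}^n\sum_{i=1}^m\phi_{i\tau}(A_{i\tau}^\top x)+\lambda g(x),
\end{equation}
with convex $\frac1\gamma$-smooth losses $\phi_{i\tau}$ and a $1$-strongly convex $g$. Let $A$ be the concatenation of the $A_{i\tau}$, and let $\|A\|_*$ be its nuclear norm. As in \cite{source}, put $R=\|A\|/\sqrt N$ and $R_m=\max\|A_{i\tau}\|$. Theorem~\ref{th:main} applies with $M=AA^\top/(\gamma N)$, $L=R_m^2/\gamma$ and $\mu=\lambda$.

\begin{corollary}
Let $\lambda g$ satisfy Assumption~\ref{as:psi}. Up to a factor $\tilde O(\ln\frac1\epsilon)$, EC-Barrier solves \eqref{eq:erm} using, per node,
\[
rd+\frac{\|A\|_*}{\sqrt{N\lambda\gamma}}\ \text{ numbers},\qquad1+\frac R{\sqrt{\lambda\gamma}}\ \text{ rounds},\qquad m+\frac{R+R_m\sqrt{m/n}}{\sqrt{\lambda\gamma}}\ \text{ gradients}.
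\]
\end{corollary}

As an example, take $\ell_1$-$\ell_2$ regularized logistic regression, the model in the experiments of \cite{source}. Suppose that $M$ has eigenvalues of order $i^{-2}$ and diagonal entries of order $1/d$, and that $\lambda=d^{-2}$. The bounds of Table~\ref{tab} are then $d^3$ for EC-SDCA, $d^2$ with Catalyst, and $d^{3/2}$ for accelerated coordinate descent. EC-Barrier needs $\tilde O(d)$ numbers, which up to logarithms is the cost of sending one gradient.

\begin{thebibliography}{99}\small
\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{NUACDM} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. \emph{ICML}, 2016.
\bibitem{BLSS} J.~van den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
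\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{CLS} M.~B. Cohen, Y.~T. Lee, and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{BiCoLoR} L.~Condat, A.~Maranjyan, and P.~Richt\'arik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
\bibitem{DS} M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{Dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
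\bibitem{APPROX} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{Gao} Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Composite optimization with error feedback: the dual averaging approach. arXiv:2510.03507, 2025.
\bibitem{Ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem{He} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
\bibitem{HR} S.~Horv\'ath and P.~Richt\'arik. A better alternative to error feedback for communication-efficient distributed learning. \emph{ICLR}, 2021.
\bibitem{Ivkin} N.~Ivkin, D.~Rothchild, E.~Ullah, V.~Braverman, I.~Stoica, and R.~Arora. Communication-efficient distributed SGD with sketching. \emph{NeurIPS}, 2019.
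\bibitem{LSZ} Y.~T. Lee, Z.~Song, and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. \emph{COLT}, 2019.
\bibitem{APCG} Q.~Lin, Z.~Lu, and L.~Xiao. An accelerated proximal coordinate gradient method. \emph{NeurIPS}, 2014.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Omiya} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
\bibitem{source} X.~Qian, H.~Dong, P.~Richt\'arik, and T.~Zhang. Error compensated loopless SVRG, Quartz, and SDCA for distributed optimization. arXiv:2109.10049, 2021.
\bibitem{Catalyst} X.~Qian, H.~Dong, T.~Zhang, and P.~Richt\'arik. Catalyst acceleration of error compensated methods leads to better communication complexity. arXiv:2301.09893, 2023.
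\bibitem{ECLK} X.~Qian, P.~Richt\'arik, and T.~Zhang. Error compensated distributed SGD can be accelerated. \emph{NeurIPS}, 2021.
\bibitem{Safaryan} M.~Safaryan, F.~Hanzely, and P.~Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245, 2021.
\bibitem{Seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem{Stich} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem{YueZO} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
\bibitem{CORE} P.~Yue, H.~Zhao, C.~Fang, D.~He, L.~Wang, Z.~Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
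\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for the Barrier and the Smoothing}\label{app:A}

\subsection{Proof of Lemma~\ref{lm:sc}}

We use two facts about a closed self-concordant function $\phi$ with positive definite Hessian \cite[Theorems 4.1.5 and 4.1.6]{Nesterov}. Let $t^2=h^\top\nabla^2\phi(x)h$.
\begin{itemize}
\item If $t<1$, then $x+h\in\dom\phi$ and $(1-t)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+h)\preceq(1-t)^{-2}\nabla^2\phi(x)$.
\item If $x+h\in\dom\phi$ and $s\in[0,1]$, then $h^\top\nabla^2\phi(x+sh)h\ge t^2/(1+st)^2$.
\end{itemize}
Let $p=\nabla\varphi(x)$, $h=\nabla\varphi(y)-p$ and $t=\|v\|$. Then $\nabla^2\varphi^*(p)=W_x^2$ and $h^\top\nabla^2\varphi^*(p)h=t^2$.

(a) By the second fact for $\varphi^*$,
\[
D(y,x)=\int_0^1s\,h^\top\nabla^2\varphi^*(p+sh)h\,ds\ge\int_0^1\frac{st^2}{(1+st)^2}\,ds\ge\big(\ln2-\tfrac12\big)\min\{t^2,1\},
\]
and $\ln2-\frac12>\frac16$. With $a=\|y-x\|_x$, the second fact for $\varphi$ gives $D(y,x)\ge a-\ln(1+a)\ge(a-1)/2$.

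(b) We have $W_x^{-1}(y-x)=\int_0^1W_x^{-1}\nabla^2\varphi^*(p+sh)W_x^{-1}v\,ds$. By the first fact, the matrix in the integrand is within $(1-st)^{-2}-1$ of the identity. This integrates to $t/(1-t)$. The two norm bounds are the first fact at $s=1$.

(c) The first claim is the first fact. If $t\le\frac14$, the Hessian on the segment $[x,x+e]$ is at most $2\nabla^2\varphi(x)$. Integrating gives the other claims. \qed

\subsection{Lemmas on the smoothing}

\begin{lemma}\label{lm:barrier}
$\varphi(x)=\psi_T(\sqrt Tx)/T$ is a block barrier, and $\dom\psi_T=\nabla\psi_T^*(\R^d)$.
\end{lemma}

\begin{proof}
Up to a constant, $\varphi_c^*$ is the log-Laplace transform of the density proportional to $\exp(-\psi_c(\sqrt Ty)/T)$. This density and its exponential tilts are $1$-strongly log-concave. The second and third derivatives of $\varphi_c^*$ are the second and third central moments of the tilts.

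The Brascamp--Lieb inequality \cite{BL} therefore gives $0\prec\nabla^2\varphi_c^*\preceq I$. A centered real log-concave variable satisfies $|\E X^3|\le2(\E X^2)^{3/2}$ \cite[Lemma 2]{BE}, so $\varphi_c^*$ is self-concordant. Finally, the conjugate of a closed self-concordant function with positive definite Hessian is again such a function, and its domain is the open range of the gradient \cite[Section 2.4]{NN}.
\end{proof}

For $T\ge0$ let $B_T(x,p):=\psi_T(x)+\psi_T^*(p)-\ip px\ge0$, where $\psi_0:=\psi$. For $T>0$ let $Z_T(p):=\int e^{-B_0(y,p)/T}dy$. Then $\psi_T^*=\psi^*+T\ln Z_T$, and $Z_T$ increases with $T$.

The convex function $B_0(\cdot,p)$ vanishes at $y_0=\nabla\psi^*(p)$. So $B_0(y_0+h/2,p)\le\frac12B_0(y_0+h,p)$, and a change of variables gives
\begin{equation}\label{eq:Z}
Z_T\le Z_{2T}\le2^dZ_T.
\end{equation}

\begin{lemma}\label{lm:temp}
For $T>0$, $x\in\dom\psi_T$ and $p\in\R^d$:
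\begin{enumerate}
\item[(a)] $B_0(x,p)\le2B_T(x,p)+2dT$;
\item[(b)] $B_{T/2}(x,p)\le\frac32B_T(x,p)+\frac32dT$, and in particular $x\in\dom\psi_{T/2}$;
\item[(c)] $P(x)-P(x^*)\le2\Phi_T(x,p)+6dT$;
\item[(d)] $\Phi_{T/2}(x,p)\le\frac52\Phi_T(x,p)+5dT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu_p$ have density $e^{-B_0(\cdot,p)/T}/Z_T(p)$, and let $q=\nabla\psi_T(x)$. Then $\nu_q$ has mean $x$, and $T\,{\rm KL}(\nu_q\|\nu_p)=B_T(x,p)$. Jensen's inequality and the Gibbs variational inequality give
\[
\frac{B_0(x,p)}{2T}\le\E_{Y\sim\nu_q}\frac{B_0(Y,p)}{2T}\le{\rm KL}(\nu_q\|\nu_p)+\ln\frac{Z_{2T}(p)}{Z_T(p)}\le\frac{B_T(x,p)}T+d.
\]

(b) By \eqref{eq:Z}, $\frac12(\psi^*+\psi_T^*)-\frac{dT}2\le\psi_{T/2}^*\le\frac12(\psi^*+\psi_T^*)$. Conjugating the left inequality gives $\psi_{T/2}\le\frac12(\psi+\psi_T)+\frac{dT}2$. So $B_{T/2}\le\frac12(B_0+B_T)+\frac{dT}2$. Now use (a).

(c) Let $x_T$ minimize $P_T:=f+\psi_T$, and let $p_T=-\nabla f(x_T)=\nabla\psi_T(x_T)$. The function $D_f(\cdot,x_T)+B_0(\cdot,p_T)$ is nonnegative and differs from $P$ by a constant. Also $P_T(x)-P_T(x_T)=D_f(x,x_T)+B_T(x,p_T)$. By (a),
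\[
P(x)-P(x^*)\le D_f(x,x_T)+B_0(x,p_T)\le2\big(P_T(x)-P_T(x_T)\big)+2dT.
\]
At $x=x_T$, strong convexity gives $\frac12\|x_T-x^*\|^2\le2dT$. Taking $y=x_T$ in the definition of $\Phi_T$ then gives $\Phi_T(x,p)\ge P_T(x)-P_T(x_T)-2dT$. Substitute this in the display.

(d) Taking $y=x$ in the definition of $\Phi_T$ and using (c),
\[
B_T(x,p)\le\Phi_T(x,p)+\tfrac12\|x-x^*\|^2\le3\Phi_T(x,p)+6dT.
\]
By (b), $\Phi_{T/2}-\Phi_T=B_{T/2}-B_T\le\frac12B_T+\frac32dT$. The claim follows.
\end{proof}

\begin{lemma}\label{lm:init}
At $T=\Delta_0$, the initial state satisfies $\Phi_T(x,p)\le4JdT$.
\end{lemma}

\begin{proof}
Let $\vartheta=H^{-2}$ and $x'=\nabla\psi^*_{T/\vartheta}(p)$, so that $x=(1-\vartheta)\xin+\vartheta x'$. Substitute $y=(1-\vartheta)\xin+\vartheta y'$ in \eqref{eq:smooth} and use the convexity of $\psi$. For all $q$ this gives
\[
\psi_T^*(q)\ge(1-\vartheta)\big(\ip q{\xin}-\psi(\xin)\big)+\vartheta\psi^*_{T/\vartheta}(q)+dT\ln\vartheta.
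\]
Hence $\psi_T(x)\le(1-\vartheta)\psi(\xin)+\vartheta\psi_{T/\vartheta}(x')+2JdT$. Since $B_{T/\vartheta}(x',p)=0$,
\[
B_T(x,p)\le(1-\vartheta)\Delta_0+T\ln\frac{Z_T(p)}{Z_{T/\vartheta}(p)}+2JdT\le T+2JdT.
\]
The strong convexity of $B_0(\cdot,p)$ and Lemma~\ref{lm:temp}(a) give $\|x'-\xin\|^2\le4B_0(x',p)+4\Delta_0\le12dT/\vartheta$. So $D_f(x,\xin)\le6\kappa\vartheta dT\le dT$.

Finally, $\xin$ maximizes $-\ip py-f(y)$ over $y$. Therefore $\Phi_T(x,p)\le B_T(x,p)+D_f(x,\xin)\le4JdT$.
\end{proof}

\section{Proofs for EC-Barrier}

\subsection{Lemmas}

We consider one stage, in the rescaled variables, with admissible outputs of $Q$. There are finitely many possible batches, and each compression error has local norm at most $\theta$ on each block. All iterates therefore stay in a compact subset of $\dom\varphi$, and all expectations below are finite.

Let $F=f+\varphi$ and $\xi^k=u^k+\nabla f(\hat x^k)$. The $\xi^k$ are martingale differences. By independence of the samples and the inequality $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y)$ for convex $L$-smooth $\phi$,
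\begin{equation}\label{eq:var}
\E\|\xi^k\|^2\le\frac{2L}{nb}\,\E D_f(x^{\pi_l(k)},\hat x^k).
\end{equation}
For all $z$ we have $0\le D_f(x-z,y)\le D_f(x,y)-\ip{\nabla f(x)-\nabla f(y)}z+\frac12\|z\|_M^2$. Minimizing over $z$ shows that
\begin{equation}\label{eq:coco}
\nabla f(x)-\nabla f(y)=M^{1/2}h\quad\text{for some }h\text{ with }\|h\|^2\le2D_f(x,y).
\end{equation}

Put $\ell_k(x)=\varphi(x)-\ip{u^k}x$. A \emph{dyadic interval} of level $j$ is a set $U=\{a+1,\dots,a+2^j\}\subseteq\{1,\dots,H\}$ with $a$ a multiple of $2^j$. For such $U$, write $\ell_U,u_U,\xi_U$ for the sums over $k\in U$, and define
\[
V(U):=\min_x\{\ell_U(x)+w_jD(x,s^a)\}.
\]
Since $w_J=H$, the whole stage has the value
\begin{equation}\label{eq:root}
V_{\rm root}:=V(\{1,\dots,H\})=H\varphi^*(p)-2H\varphi^*(p^+).
\end{equation}

The first lemma shows that the momentum yields a negative term at every time scale.

\begin{lemma}\label{lm:flow}
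Let $\mathcal D=\beta\sum_{j=1}^J2^{-j}\sum_{k=1}^HD_f(x^{\pi_j(k)},\hat x^k)$. For every $y\in\R^d$,
\[
2HF(x^H)-HF(x^0)\le\sum_{k=1}^H\Big[\ell_k(z^k)+\frac1\beta\|z^k-s^{k-1}\|_M^2+\ip{\xi^k}{z^k-y}+f(y)+\ip{u^k}y\Big]-\mathcal D.
\]
\end{lemma}

\begin{proof}
The point $x^k$ is a convex combination, given by $\bar\alpha_kx^k=z^k+\alpha_kx^{k-1}+\beta\sum_j2^{-j}x^{\pi_j(k)}$. Let $\hat f_k=f-D_f(\cdot,\hat x^k)$ be the affine approximation of $f$ at $\hat x^k$. By \eqref{eq:M} and $\bar\alpha_k\ge\beta/2$,
\[
\bar\alpha_kf(x^k)\le\bar\alpha_k\hat f_k(x^k)+\beta^{-1}\|z^k-s^{k-1}\|_M^2.
\]
Apply Jensen's inequality to $\hat f_k+\varphi$ and write $F_k=F(x^k)$. This gives
\begin{multline*}
F_k+\alpha_k(F_k-F_{k-1})+\beta\sum_j2^{-j}(F_k-F_{\pi_j(k)})\\
\le\hat f_k(z^k)+\varphi(z^k)+\frac1\beta\|z^k-s^{k-1}\|_M^2-\beta\sum_j2^{-j}D_f(x^{\pi_j(k)},\hat x^k).
\end{multline*}
By convexity, $\hat f_k(z^k)\le f(y)+\ip{\xi^k-u^k}{z^k-y}$.

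It remains to sum the left side over $k$. The terms without $\beta$ give $\sum_k[kF_k-(k-1)F_{k-1}]=HF_H$. On a dyadic interval $\{a+1,\dots,a+2^j\}$, the terms of level $j$ give
\[
\beta2^{-j}\sum_{i=1}^{2^j}\big[(i-1)(F_{a+i}-F_{a+i-1})+F_{a+i}-F_a\big]=\beta(F_{a+2^j}-F_a).
\]
Summed over intervals and levels, they give $J\beta(F_H-F_0)=H(F_H-F_0)$.
\end{proof}

The next lemma compares one iteration with the value of a one-point interval.

\begin{lemma}\label{lm:leaf}
Let $s=s^{k-1}$, and let $y$ be the target of the call that produces $z^k$. Then
\begin{multline*}
\E\Big[\ell_k(z^k)+\frac1\beta\|z^k-s\|_M^2+\ip{\xi^k}{z^k-x^*}\Big]\\
\le\E\Big[V(\{k\})-\frac\beta4D(y,s)+\frac{16}H\|\xi^k\|^2\Big]+\theta^2d+\frac{3\sigma^2\tr M}\beta.
\end{multline*}
\end{lemma}

\begin{proof}
The point $y$ minimizes $\ell_k+w_0D(\cdot,s)$. So $\ell_k(y)=V(\{k\})-w_0D(y,s)$ and $\nabla\ell_k(y)=-w_0W_s^{-1}v$, where $v=v(s,y)$. Write $z^k=y+W_y(\eta+\zeta)$. Then
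\[
\ell_k(z^k)=\ell_k(y)-w_0\ip{W_yW_s^{-1}v}{\eta+\zeta}+D(z^k,y).
\]
The term with $\zeta$ has mean zero. By Definition~\ref{def:adm}(i) and Lemma~\ref{lm:sc}(a,b), the term with $\eta$ is at most
\[
\frac{3\theta w_0}{1-\theta}\sum_{c:\,\|v_c\|\le\theta}\|v_c\|^2\le24\theta w_0D(y,s).
\]
By \eqref{eq:eta} and Lemma~\ref{lm:sc}(c), $D(z^k,y)\le\theta^2d$.

Next use $\|y-s\|^2\le2D(y,s)$, $\|W_y\|\le1$ and \eqref{eq:eta}:
\[
\E\|z^k-s\|_M^2\le3\kappa\,\E\big[\|y-s\|^2+\|\eta\|^2\big]+3\sigma^2\tr M\le7\kappa\,\E D(y,s)+3\sigma^2\tr M.
\]
The choice of $J$ gives $7\kappa/\beta\le w_0/8$.

Finally, $s$ is fixed before $\xi^k$ is drawn, and $\xi^k$ is fixed before $\zeta$. Hence
\[
\E\ip{\xi^k}{z^k-x^*}=\E\ip{\xi^k}{y-s+W_y\eta}\le2\,\E\big[\|\xi^k\|\sqrt{D(y,s)}\big]\le\E\Big[\frac{w_0}8D(y,s)+\frac8{w_0}\|\xi^k\|^2\Big].
\]
Add the three bounds. The coefficient of $D(y,s)$ is at most $-w_0(\frac34-24\theta)\le-H/4\le-\beta/4$.
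\end{proof}

The next two lemmas treat a dyadic interval $U$ of level $j+1$ that starts at $a+1$. Let $U_1$ and $U_2$ be its left and right halves. Put $w=w_{j+1}$, $s=s^a$, and
\[
y=\arg\min_x\{\ell_{U_1}(x)+wD(x,s)\},\qquad y'=\arg\min_x\{\ell_{U_2}(x)+wD(x,y)\}.
\]
Then $y$ is the target of the call that produces $s^{a+2^j}$. Write $s^{a+2^j}=y+e$, where $e=W_y(\eta+\zeta)$. The point $y'$ is used only in the analysis.

Let $v'=v(y,y')$ and $\cH=\{c:\|v'_c\|>\frac14\}$. For a set $\mathcal A$ of blocks, let $\Pi_{\mathcal A}$ be the projector that sets the blocks in $\mathcal A$ to zero.

\begin{lemma}\label{lm:shift}
For every outcome,
\[
V(U_1)+V(U_2)-V(U)\le-\frac\beta4D(y,s)-w\ip{\Pi_\cH v'}\zeta-4\theta H\big(\|\Pi_\cH v'\|^2+|\cH|\big)+3\cdot2^j\theta^2d.
\]
\end{lemma}

\begin{proof}
The function $\ell_{U_1}+wD(\cdot,s)$ equals its minimum plus $(w+2^j)D(\cdot,y)$. Therefore
\begin{equation}\label{eq:split}
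V(U)\ge\big[\ell_{U_1}(y)+wD(y,s)\big]+\big[\ell_{U_2}(y')+wD(y',y)\big].
\end{equation}
Since $w_j=w-\beta/2$, the value $V(U_1)$ is at most the first bracket minus $\frac\beta2D(y,s)$. To compare $V(U_2)$ with the second bracket, we choose a test point block by block. In the two cases below, everything is restricted to one block $c$.

\emph{Case $c\notin\cH$: use $y'+e$.} Lemma~\ref{lm:sc}(b) gives $\|y'-y\|_y\le\frac13$. By Lemma~\ref{lm:sc}(c), each $x$ on the segment $[y,y']$ has $\|e\|_x\le\frac32\theta$, and so $\nabla^2\varphi(x+e)\preceq(1+4\theta)\nabla^2\varphi(x)$. Integrating along the segment,
\[
D(y'+e,y+e)\le(1+4\theta)D(y',y).
\]
Also $\nabla\ell_{U_2}(y')=-wW_y^{-1}v'$ and $D(y'+e,y')\le3\theta^2$. Hence
\[
\ell_{U_2}(y'+e)\le\ell_{U_2}(y')-w\ip{v'}{\eta+\zeta}+3\cdot2^j\theta^2.
\]

\emph{Case $c\in\cH$: use $y'$.} Here $D(y',y)\ge\frac1{96}$ by Lemma~\ref{lm:sc}(a). The three-point identity and Lemma~\ref{lm:sc}(a,c) give
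\begin{align*}
D(y',y+e)-D(y',y)&=D(y,y+e)+\ip{\nabla\varphi(y)-\nabla\varphi(y+e)}{y'-y}\\
&\le\theta^2+2\theta\big(2D(y',y)+1\big)\le292\theta D(y',y).
\end{align*}

In both cases the divergence grows by a factor of at most $1+292\theta$. Since $\beta=2000\theta H$, we have $w_j(1+292\theta)\le w-\beta/4$. Summing over blocks and using \eqref{eq:split},
\[
V(U_1)+V(U_2)-V(U)\le-\frac\beta2D(y,s)-\frac\beta4D(y',y)-w\ip{\Pi_\cH v'}{\eta+\zeta}+3\cdot2^j\theta^2d.
\]
By Lemma~\ref{lm:sc}(a), $\frac\beta4D(y',y)\ge\frac{500}{96}\theta H(\|\Pi_\cH v'\|^2+|\cH|)$, and $\frac{500}{96}>5$. By Young's inequality and \eqref{eq:eta},
\[
w|\ip{\Pi_\cH v'}\eta|\le\theta H\|\Pi_\cH v'\|^2+14\theta HD(y,s).
\]
As $14\theta H\le\beta/4$, the lemma follows.
\end{proof}

The iterates in $U_2$ react to the compression error. Both $v'$ and $\cH$ therefore depend on $\zeta$, and $\ip{\Pi_\cH v'}\zeta$ need not have mean zero. The next lemma bounds this term. It is where $\tr M^{1/2}$ enters.

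\begin{lemma}\label{lm:noise}
We have
\begin{multline*}
\E\big[-w\ip{\Pi_\cH v'}\zeta\big]\le\E\Big[2\theta H\big(\|\Pi_\cH v'\|^2+|\cH|\big)+\frac{2\theta H}{2^j}\sum_{k\in U_2}D_f(x^a,\hat x^k)+\frac{10\theta}H\|\xi_{U_2}\|^2\Big]\\
+\frac\theta r\big(2H+2^j\cS\big).
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} Optimality of $y'$ gives $v'=W_y(u_{U_2}-2^j\nabla\varphi(y))/(w+2^j)$. By \eqref{eq:coco},
\[
u_{U_2}=-2^j\nabla f(x^a)+M^{1/2}h+\xi_{U_2},\qquad\text{where}\quad4^{-j}\|h\|^2\le\frac2{2^j}\sum_{k\in U_2}D_f(x^a,\hat x^k).
\]
Thus $v'=v^0+Ch+\nu$, with
\[
v^0=-\frac{2^jW_y(\nabla f(x^a)+\nabla\varphi(y))}{w+2^j},\qquad C=\frac{W_yM^{1/2}}{w+2^j},\qquad\nu=\frac{W_y\xi_{U_2}}{w+2^j}.
\]
The vector $v^0$ and the matrix $C$ are fixed before the call. Since $w\ge H/2$, we have $\|C\|_*\le2\cS/H$ and $\|\nu\|\le2\|\xi_{U_2}\|/H$. With $\tilde v=\Pi_\cH(v^0+Ch)$,
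\begin{equation}\label{eq:three}
-\ip{\Pi_\cH v'}\zeta=-\ip{\tilde v}\zeta-\ip\nu\zeta+\ip\nu{(I-\Pi_\cH)\zeta}.
\end{equation}
The middle term has mean zero, because the samples in $U_2$ are drawn after the call. The last term is at most $\theta\sqrt{|\cH|}\,\|\nu\|\le\frac\theta2(|\cH|+\|\nu\|^2)$.

\emph{Step 2: a quadratic form for each set of blocks.} For a set $\mathcal A$ of blocks, let $P_{\mathcal A}$ be the orthogonal projector onto the span of $\Pi_{\mathcal A}v^0$. Define
\[
C_{\mathcal A}=(I-P_{\mathcal A})\Pi_{\mathcal A}C,\qquad\Gamma_{\mathcal A}=P_{\mathcal A}+C_{\mathcal A}\big(C_{\mathcal A}^\top C_{\mathcal A}+4^{-j}I\big)^{-1}C_{\mathcal A}^\top.
\]
These matrices are fixed before the call. The two summands of $\Gamma_{\mathcal A}$ have orthogonal ranges, so $0\preceq\Gamma_{\mathcal A}\preceq I$. Applying $t^2/(t^2+4^{-j})\le2^{j-1}t$ to the singular values of $C_{\mathcal A}$ gives
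\[
\tr\Gamma_{\mathcal A}\le1+2^{j-1}\|C\|_*\le1+2^j\cS/H.
\]
The decomposition $\tilde v=P_\cH\tilde v+C_\cH h$ is orthogonal. By the Cauchy--Schwarz inequality,
\[
|\ip{\tilde v}\zeta|\le\big(\|\tilde v\|^2+4^{-j}\|h\|^2\big)^{1/2}\big(\zeta^\top\Gamma_\cH\zeta\big)^{1/2}\le\theta\big(2\|\Pi_\cH v'\|^2+2\|\nu\|^2+4^{-j}\|h\|^2\big)+\frac{\zeta^\top\Gamma_\cH\zeta}{4\theta}.
\]

\emph{Step 3: all sets at once.} Let
\[
X=\max_{\mathcal A}\Big\{\frac{\zeta^\top\Gamma_{\mathcal A}\zeta}{4\sigma^2}-|\mathcal A|\ln d\Big\}\ge0.
\]
There are at most $d$ blocks, so $\sum_{\mathcal A}d^{-|\mathcal A|}\le(1+1/d)^d\le e$. Jensen's inequality and \eqref{eq:mgf} give
\[
\E X\le\ln\E e^X\le2+2^j\cS/H.
\]
Since $\sigma^2\ln d\le\theta^2$ and $\sigma^2\le\theta^2/r$, we have $\zeta^\top\Gamma_\cH\zeta/(4\theta)\le\theta X/r+\theta|\cH|$.

The first and last terms of \eqref{eq:three} therefore sum to at most
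\[
\theta\big(2\|\Pi_\cH v'\|^2+\tfrac32|\cH|+\tfrac52\|\nu\|^2+4^{-j}\|h\|^2+X/r\big).
\]
Multiply by $w\le H$ and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stage}}

The rescaling divides $\Phi_T$ by $T$, so we take $T=1$ and $\psi_T=\varphi$. Define
\[
\mathcal R=\sum_{k=1}^H\Big[\ell_k(z^k)+\frac1\beta\|z^k-s^{k-1}\|_M^2+\ip{\xi^k}{z^k-x^*}\Big]-V_{\rm root}.
\]
Insert \eqref{eq:root} and $\sum_ku^k=H(2p^+-p)$ into Lemma~\ref{lm:flow}. For every $y$,
\begin{multline*}
2H\big[F(x^H)+\varphi^*(p^+)-\ip{p^+}y-f(y)\big]\\
\le H\big[F(x^0)+\varphi^*(p)-\ip py-f(y)\big]+\mathcal R-\mathcal D-\Big\langle\sum_k\xi^k,\,y-x^*\Big\rangle.
\end{multline*}
Subtract $H\|y-x^*\|^2$ from both sides. On the right, half of it completes the expression in the definition of $\Phi_1(x^0,p)$. The other half absorbs the last inner product by Young's inequality. Maximizing over $y$ gives
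\begin{equation}\label{eq:gap}
2H\Phi_1(x^H,p^+)\le H\Phi_1(x^0,p)+\mathcal R-\mathcal D+\frac1{2H}\Big\|\sum_k\xi^k\Big\|^2.
\end{equation}

To bound $\E\mathcal R$, add Lemma~\ref{lm:leaf} over all $k$, and Lemmas~\ref{lm:shift} and~\ref{lm:noise} over all dyadic intervals of positive level. The values $V$ telescope to $V_{\rm root}$. The terms $\|\Pi_\cH v'\|^2+|\cH|$ have negative coefficients and can be dropped. Each call of $Q$ occurs exactly once, which gives $-\frac\beta4\mathcal V$. Three kinds of terms remain.

\emph{Divergences of $f$.} For $k\in U_2$ we have $a=\pi_{j+1}(k)$, and $2\theta H2^{-j}=\frac1{500}\beta2^{-(j+1)}$. These terms sum to at most $\mathcal D/2$.

\emph{Sampling noise.} The $\xi^k$ are orthogonal in expectation, and each $k$ lies in at most $J$ right halves. Including the last term of \eqref{eq:gap}, the total is at most
\[
\frac{16+10\theta J+\frac12}H\sum_k\E\|\xi^k\|^2\le\frac{34L}{Hnb}\sum_k\E D_f(x^{\pi_l(k)},\hat x^k)\le\frac12\E\mathcal D.
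\]
Here we used \eqref{eq:var}, and the choice of $b$, which gives $34L/(Hnb)\le\frac12\beta2^{-l}$.

\emph{Constants.} There are $H-1$ intervals of positive level, and their half-lengths $2^j$ sum to $JH/2$. Also $\tr M\le\sqrt\kappa\,\cS\le H\cS$. The total is at most
\[
H\theta^2d+\frac{3J\theta^2H\cS}r+\frac32JH\theta^2d+\frac\theta r\Big(2H^2+\frac{JH\cS}2\Big)\le H\Theta.
\]

Taking expectations in \eqref{eq:gap} now gives
\[
2H\,\E\Phi_1(x^H,p^+)+\frac\beta4\E\mathcal V\le H\Phi_1(x^0,p)+H\Theta.
\]
Divide by $2H$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Consider the \emph{ideal run}, in which every call of $Q$ returns the ideal output of Theorem~\ref{th:Q}. There are at most $6HN_0$ calls. By the choice of $\Lambda$, all of them succeed except with probability $\rho/(2H)$. When all succeed, the ideal and actual runs coincide.

\emph{Accuracy.} We claim that in the ideal run, $\E\Phi_T\le40J\Theta T$ at the start of every stage. Lemma~\ref{lm:init} gives this for the first stage, and Theorem~\ref{th:stage} preserves it at a fixed temperature. After three stages,
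\[
\E\Phi_T\le5J\Theta T+\Theta T\le6J\Theta T.
\]
Lemma~\ref{lm:temp}(d) then gives $\E\Phi_{T/2}\le15J\Theta T+5dT\le40J\Theta\cdot T/2$. This proves the claim.

Since $\cS\le dH$, we have $\Theta\le3dH$. At the last temperature, Lemma~\ref{lm:temp}(c) and the choice of $N_0$ give
\[
\E[P(x)-P(x^*)]\le18J\Theta T\le54JdHT\le\rho\epsilon/2.
\]
By Markov's inequality, the actual run has error above $\epsilon$ with probability at most $\rho/2+\rho/(2H)\le\rho$.

\emph{Communication.} Lemma~\ref{lm:temp}(c) gives $\Phi_T\ge-3dT$. By Theorem~\ref{th:stage} and the claim, $\E\mathcal V=O(J^2\Theta)$ in every stage of the ideal run. By Theorem~\ref{th:Q}, the successful calls of a stage and its final message have expected cost
\[
O\big(d+\Lambda^2\theta^{-2}(H+r\,\E\mathcal V)\big)=O\big(J^4\Lambda^2(rd+H+\cS)\big).
\]
If some call fails, the whole actual run costs $O(HN_0\Lambda d)$ numbers. This adds $O(N_0\Lambda d)$ to the expectation. Summing over the $3N_0$ stages proves (i). Each call uses $O(\ln(2d))$ rounds, which proves (ii).

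\emph{Gradients.} In one stage a node evaluates $2bH+mH/2^l$ component gradients. The choice of $l$ gives
\[
bH\le H+\frac{68JL2^l}{nH}\le H+68J\sqrt{\frac{mL}n},\qquad\frac{mH}{2^l}\le m+2\sqrt{\frac{mL}n}.
\]
The initialization adds $m$ gradients, one round and $d$ numbers. Replacing $M$ and $L$ by $M/\mu$ and $L/\mu$ completes the proof. \qed

\end{document}
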